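# Existence of $n$-step terminating conjugate gradient sequences for nonquadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar errors in the sufficient descent condition allow long steps, and we ask how fast the resulting sequences can be. We prove that, for every coercive strictly convex $C^1$ function on $\mathbb R^n$ and every starting point, some choice of the real parameters $\beta_k$ makes the nonlinear conjugate gradient method with exact line searches reach the minimizer in at most $n$ iterations. The result extends to nonconvex locally Lipschitz functions satisfying an outward condition on large spheres. There the method reaches a critical point, for suitably selected subgradients and stationary points on the lines. With free real step sizes, the bound $n$ holds for all coercive semi-algebraic $C^1$ functions and near every local minimizer of an analytic function. The plain gradient method can be made to stop in $2n$ steps from inside a ball on whose boundary the gradient is an outward normal, but it has no such bound in general, even in $\mathbb R^3$. The termination results assert that parameters exist. They give no rule for computing them.

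**Mathematics Subject Classification.** 90C26, 65K05, 55M20.

**Keywords.** Conjugate gradient method, finite termination, descent methods, scalar error, nonconvex optimization, Borsuk–Ulam theorem.

## 1. Introduction

Many methods for minimizing a nonconvex or nonsmooth function $g$ can be analyzed through two inequalities, isolated by Attouch *et al.* [2] and extended by Frankel *et al.* [12]. Castillo Ventura and Papa Quiroz [5] added scalar errors to both. Their $\epsilon$-descent sequences satisfy

$$g(x^{k+1})+\theta\|x^{k+1}-x^k\|^2\le g(x^k)+\epsilon_{k+1},\tag{1}$$

$$\|v^{k+1}\|\le\kappa\|x^{k+1}-x^k\|+\eta_{k+1},\tag{2}$$

where $\theta,\kappa>0$, $v^{k+1}$ is a possibly approximate subgradient at $x^{k+1}$, $\sum\epsilon_k<\infty$ and $\eta_k\to0$. They ask whether these errors increase the speed of convergence. In their Example 8.2, a quadratic in two variables, the method with errors lands exactly on the minimizer at the second iteration. The method without errors only approaches it.

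We study how far this exact termination extends. For convex quadratics on $\mathbb R^n$ it is classical: the conjugate gradient method of Hestenes and Stiefel [15] stops after at most $n$ line searches. Fletcher and Reeves [10] carried the recurrence

$$x^{k+1}=x^k+t_kd^k,\qquad d^{k+1}=-\nabla g(x^{k+1})+\beta_{k+1}d^k\tag{3}$$

over to general functions, and Wolfe [22] gave a nonsmooth counterpart. With the usual formulas for $\beta_k$, termination is lost. With restarts one retains $n$-step quadratic convergence near a nondegenerate minimizer, see Cohen [7].

Termination has been recovered for functions built from a quadratic, such as nonlinear rescalings [3] and conic functions [13]. It also holds if one minimizes over the span of all previous gradients, as in the full-memory form of [8], but then the last subproblem can be the original problem. We know of no earlier termination theorem for (3) on general convex functions.

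Long steps have also been studied for the plain gradient method. Altschuler and Parrilo [1] improve its polynomial rate on smooth convex functions, and Jeong and Hong [16] show that this rate is the best dimension-free one for predetermined steps. Davis *et al.* [9] obtain nearly linear local convergence under fourth-order growth. Those works concern explicit rules. Our question is what the recurrences themselves can do when their scalars may depend on the whole function.

Our contributions are as follows.

(a) For every coercive strictly convex $C^1$ function and every $x^0$, there are real numbers $\beta_1,\dots,\beta_{n-1}$ for which (3), with exact line searches, reaches the minimizer in at most $n$ iterations. The number $n$ is optimal.

(b) The same bound holds for reaching a critical point of a locally Lipschitz function satisfying Assumption A below, with suitably selected subgradients and stationary points on the lines. This covers every finite coercive convex function, and every Lipschitz function plus a positive definite quadratic.

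(c) If the $t_k$ are free real numbers, the bound $n$ holds for every coercive semi-algebraic $C^1$ function. It also holds near any local minimizer $\bar x$ of an analytic function, whatever its Łojasiewicz exponent. In that case the total error in (1) is $O(\|x^0-\bar x\|^2)$, and this order cannot be lowered in general.

(d) With $\beta_k=0$ and suitable positive step sizes, $2n$ steps suffice if $x^0$ lies in a ball on whose boundary $\nabla g$ is an outward normal. Under Assumption A alone, no bound depending only on $n$ exists, already for $n=3$.

These are existence statements. No fixed number of evaluations of $g$ and $\nabla g$ can minimize every convex function exactly [21], so the parameters cannot be computed from such data in general.

The idea is visible for $n=3$ and $g$ as in (a), with minimizer $z$. The possible second lines pass through $x^1$ and lie in one plane. Let $e(\phi)$ be the unit vector of angle $\phi$ in that plane, and let $x^2(\phi)$ minimize $g$ on $x^1+\mathbb Re(\phi)$. Half a turn restores the line and reverses $e$, so

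$$\det\big(e(\phi),\ \nabla g(x^2(\phi)),\ z-x^2(\phi)\big)$$

has a zero. At that angle, either $x^2=z$ or one of the possible third lines passes through $z$. In higher dimension a Stiefel–Whitney class replaces the change of sign.

Section 2 collects the tools, and Section 3 states the algorithm. Section 4 proves (b), and Section 5 specializes it to convex functions. Sections 6 and 7 prove (c) and (d). Section 8 contains the conclusions.

## 2. Basic concepts

We write $B(o,r)$ for a closed Euclidean ball and $S^j$ for the unit sphere of $\mathbb R^{j+1}$. A function is *coercive* if $g(x)\to+\infty$ as $\|x\|\to\infty$.

### 2.1. Subdifferentials

For a locally Lipschitz $g:\mathbb R^n\to\mathbb R$, let $\partial g$ be the Clarke subdifferential. A point $z$ is *critical* if $0\in\partial g(z)$.

**Proposition 2.1** ([6], Chap. 2). *The map $\partial g$ is locally bounded and upper semicontinuous, with nonempty compact convex values. It contains the gradient wherever the gradient exists. It equals $\{\nabla g\}$ if $g$ is $C^1$, and the usual subdifferential if $g$ is convex. If $y$ minimizes $g$ on a closed convex set $C$, then $0\in\partial g(y)+N_C(y)$.*

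Let $F_\delta$ be the gradient of the convolution of $g$ with a smooth probability density supported in $B(0,\delta)$. It is a $C^\infty$ vector field.

**Lemma 2.1.** *If $\delta_i\to0$ and $y_i\to y$, then $\{F_{\delta_i}(y_i)\}$ is bounded and its accumulation points belong to $\partial g(y)$.*

*Proof.* The vector $F_{\delta_i}(y_i)$ is an average of gradients of $g$ over $B(y_i,\delta_i)$. Given $\sigma>0$, for large $i$ these gradients lie in the compact convex set $\partial g(y)+B(0,\sigma)$. So does their average. □

### 2.2. Topological tools

A *closed manifold* is a smooth compact manifold without boundary, possibly disconnected. Homology and cohomology have coefficients in $\mathbb Z_2$, and $a[M]$ is the value of a class $a$ on the fundamental class of $M$.

Let $\mathbb P$ be the projective space of one-dimensional subspaces of $\mathbb R^n$. Let $w\in H^1(\mathbb P)$ be the first Stiefel–Whitney class of the tautological line bundle, which is also that of its dual.

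**Proposition 2.2** ([4, 14, 20]).

(i) *$w^n=0$.*

(ii) *Let $\pi:Y\to M$ be a smooth map between closed $j$-manifolds. If every regular value has an odd number of preimages, then $(\pi^*a)[Y]=a[M]$ for all $a\in H^j(M)$.*

(iii) *Let $E$ be a real line bundle over a closed $(j+1)$-manifold $M'$. If a smooth section of $E$ is transverse to zero, with zero set $Z$, then $(a\,w_1(E))[M']=(a|_Z)[Z]$ for all $a\in H^j(M')$.*

(iv) *If $0$ is a regular value of a smooth function $\psi(p,a)$, with $a$ in an open subset of $\mathbb R^n$, then $0$ is a regular value of $\psi(\cdot,a)$ for almost every $a$.*

**Theorem 2.1** (Borsuk–Ulam, see [18]). *There is no continuous odd map $S^n\to S^{n-1}$.*

**Proposition 2.3** ([17, 19]). *If $\bar x$ lies in the closure of a semianalytic set $E$, there is an analytic curve $\gamma$ with $\gamma(0)=\bar x$ and $\gamma(\sigma)\in E$ for small $\sigma>0$. If $g$ is analytic near a critical point $\bar x$, then all critical points sufficiently near $\bar x$ have the value $g(\bar x)$.*

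## 3. Conjugate epsilon-descent algorithm

Let $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz.

> **Algorithm 1.** Conjugate gradient method with stationary line searches.
>
> **Step 0:** Take $x^0\in\mathbb R^n$ and $v^0\in\partial g(x^0)$. If $v^0=0$, stop. Otherwise set $d^0=-v^0$ and $k=0$.
>
> **Step 1:** Choose $t_k\in\mathbb R$ and $v^{k+1}$ such that
> $$x^{k+1}=x^k+t_kd^k,\qquad v^{k+1}\in\partial g(x^{k+1}),\qquad\langle v^{k+1},d^k\rangle=0.\tag{4}$$
>
> **Step 2:** If $v^{k+1}=0$, stop. Otherwise choose $\beta_{k+1}\in\mathbb R$, set $d^{k+1}=-v^{k+1}+\beta_{k+1}d^k$, increase $k$ by one and go to Step 1.

A *run* is a sequence produced by some admissible choices, and an *iteration* is one execution of Step 1. The signs of $t_k$ and $\beta_k$ are not restricted.

**Remark 3.1.** A run that stops, continued as a constant sequence, satisfies (1) and (2) with

$$\epsilon_{k+1}=\max\{0,\ g(x^{k+1})-g(x^k)+\theta\|x^{k+1}-x^k\|^2\},\qquad\eta_{k+1}=\|v^{k+1}\|.\tag{5}$$

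Both error sequences vanish after the last iteration. They are determined by the run and are not prescribed beforehand.

**Assumption A.** For every $r>0$ there is $R>r$ such that

$$\langle v,y-x\rangle>0\qquad\text{whenever }\|x\|\le r,\ \|y\|=R,\ v\in\partial g(y).\tag{6}$$

**Proposition 3.1.** *Assumption A implies that $g$ has a critical point. It holds in each of the following cases.*

(i) *$g$ is convex and coercive.*

(ii) *$g=q+h$, where $q$ is $C^1$, positive away from $0$ and positively homogeneous of degree $p>1$, and $h$ is locally Lipschitz with $\max_{v\in\partial h(y)}\|v\|=o(\|y\|^{p-1})$ as $\|y\|\to\infty$.*

*Proof.* Let $y$ minimize $g$ on $B(0,R)$. If $\|y\|=R$, Proposition 2.1 gives $v\in\partial g(y)$ with $\langle v,y\rangle\le0$, contrary to (6). So $y$ is an interior point, and it is critical.

In case (i), choose $R>r$ such that $g(y)>g(x)$ for $\|y\|=R$ and $\|x\|\le r$. Then $\langle v,y-x\rangle\ge g(y)-g(x)>0$.

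In case (ii), Euler's identity and homogeneity give $c,C>0$ such that $\langle v,y\rangle\ge c\|y\|^p$ and $\|v\|\le C\|y\|^{p-1}$ for large $\|y\|$ and $v\in\partial g(y)$. Hence (6) holds for large $R$. □

Case (ii) includes every Lipschitz function plus a positive definite quadratic, and every polynomial with positive definite leading form.

## 4. Termination analysis

We follow all choices in Algorithm 1 at once. The following property of a family of lines will be preserved by both steps.

**Definition 4.1.** An *essential $j$-family* is a closed $j$-manifold $M$ with smooth maps $X:M\to\mathbb R^n$ and $L:M\to\mathbb P$ such that

$$(L^*w)^j[M]=1.$$

Its lines are the sets $X(s)+L(s)$, $s\in M$.

A single line with a marked point is an essential $0$-family. We first show that a line search preserves essential families.

**Lemma 4.1.** *Let $(M,X,L)$ be an essential $j$-family with $\|X\|\le r$, and let $R>r$. Let $F$ be a smooth vector field such that $\langle F(y),y-x\rangle>0$ for $\|x\|\le r$ and $\|y\|=R$. Then there are arbitrarily small $a\in\mathbb R^n$ for which*

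$$Y=\{(s,y):\ s\in M,\ y\in X(s)+L(s),\ \|y\|\le R,\ F(y)-a\perp L(s)\},$$

*with the maps $(s,y)\mapsto y$ and $(s,y)\mapsto L(s)$, is an essential $j$-family.*

*Proof.* By compactness, $F-a$ satisfies the same strict inequality as $F$ for all small $a$. Cover $M$ by finitely many open sets on each of which $L(s)$ has a smooth unit generator $e(s)$. On such a set define

$$\psi(s,t,a)=\langle F(X(s)+te(s))-a,\ e(s)\rangle.$$

The gradient of $\psi$ in $a$ is $-e(s)\ne0$. By Proposition 2.2(iv), we can fix an arbitrarily small $a$ such that $0$ is a regular value of $\psi(\cdot,\cdot,a)$ on each of these sets.

The point $X(s)+te(s)$ lies in $B(0,R)$ exactly for $t$ in an interval $[t_-(s),t_+(s)]$, with $t_-<0<t_+$. At either endpoint,

$$t\,\psi(s,t,a)=\langle F(y)-a,\ y-X(s)\rangle>0,\qquad y=X(s)+te(s).$$

Thus $\psi$ is negative at $t_-$ and positive at $t_+$. In particular, the compact set $Y$ has no point with $\|y\|=R$, so it is a closed $j$-manifold.

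Let $\pi:Y\to M$ be the projection. A point $s$ is a regular value of $\pi$ exactly when all zeros of $\psi(s,\cdot,a)$ in $[t_-,t_+]$ are simple. Their number is then odd, because the signs at the endpoints differ. Proposition 2.2(ii) gives

$$(\pi^*L^*w)^j[Y]=(L^*w)^j[M]=1.\qquad\square$$

The choice of the next direction raises the dimension by one. The computation is the standard one for a projective bundle.

**Lemma 4.2.** *Let $(M,X,L)$ be an essential $j$-family, and let $V:M\to\mathbb R^n\setminus\{0\}$ be smooth with $V(s)\perp L(s)$. Then*

$$M'=\{(s,\ell)\in M\times\mathbb P:\ \ell\subset L(s)+\mathbb RV(s)\},$$

*with $X'(s,\ell)=X(s)$ and $L'(s,\ell)=\ell$, is an essential $(j+1)$-family.*

*Proof.* The set $M'$ is a circle bundle over $M$, hence a closed $(j+1)$-manifold. Let $E$ be the line bundle whose fiber at $(s,\ell)$ is the dual of $\ell$. Then $w_1(E)=L'^*w$.

The restriction of $\langle V(s),\cdot\rangle$ to $\ell$ defines a section of $E$. Locally, choose a unit generator $e(s)$ of $L(s)$, and generate $\ell$ by

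$$\cos\phi\;e(s)+\sin\phi\;V(s)/\|V(s)\|.$$

On this generator the section takes the value $\|V(s)\|\sin\phi$. It is therefore transverse to zero, and its zero set is $Z=\{(s,L(s)):s\in M\}$. The manifold $Z$ is a copy of $M$ on which $L'=L$. Proposition 2.2(iii) gives

$$(L'^*w)^{j+1}[M']=(L^*w)^j[M]=1.\qquad\square$$

The next lemma is a variant of a classical covering property of continuous families of lines; compare Forrester [11].

**Lemma 4.3.** *The lines of an essential $(n-1)$-family cover $\mathbb R^n$.*

*Proof.* Suppose that no line contains $z$. The orthogonal projection $V(s)$ of $z-X(s)$ onto $L(s)^\perp$ is then smooth and never zero. Lemma 4.2 produces an essential $n$-family, which is impossible because $w^n=0$. □

**Theorem 4.1.** *Let $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz and satisfy Assumption A. For every $x^0$ and every $v^0\in\partial g(x^0)$, some run of Algorithm 1 stops at a critical point after at most $n$ iterations.*

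*More precisely, let $z$ be any critical point. Then either some run stops after at most $n-1$ iterations, or some run stops at $x^n=z$.*

*Proof.* A critical point $z$ exists by Proposition 3.1. Assume $v^0\neq0$ and set $e^0=d^0/\|d^0\|$. Let $R_0=1+\|x^0\|$. Choose successively $R_1,\dots,R_{n-1}$ so that $R_k>R_{k-1}$ and (6) holds for each pair $(r,R)=(R_{k-1},R_k)$.

By Lemma 2.1 and compactness, for all small $\delta>0$ and $1\le k\le n-1$,

$$\langle F_\delta(y),y-x\rangle>0\qquad\text{if }\|x\|\le R_{k-1},\ \|y\|=R_k.$$

*Approximate runs.* Fix such a $\delta$. Let $M_0$ be the essential $0$-family given by the point $x^0$ and the direction $\mathbb Re^0$. For $k=1,\dots,n-1$, proceed as follows.

Apply Lemma 4.1 to $M_{k-1}$, $F_\delta$ and $(R_{k-1},R_k)$, with a vector $a_k$ of norm at most $\delta$. This gives an essential $(k-1)$-family $Y_k$. On $Y_k$, the vector $V(s,y)=F_\delta(y)-a_k$ is orthogonal to the line. If $V$ vanishes somewhere, end the construction and put $m=k$. Otherwise Lemma 4.2 gives an essential $k$-family $M_k$ whose marked points lie in $B(0,R_k)$.

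If the construction reaches $M_{n-1}$, one of its lines contains $z$, by Lemma 4.3. In that case put $m=n$, $x^n=z$ and $v^n=0$.

In either case, follow the selected point of $Y_m$ or $M_{n-1}$ back through the projections $M_k\to Y_k\to M_{k-1}$. We obtain points $x^k$, unit vectors $e^k$, vectors $v^k$ and angles $\phi_k\in[0,2\pi]$ such that $v^m=0$ and

$$x^k\in x^{k-1}+\mathbb Re^{k-1},\qquad\langle v^k,e^{k-1}\rangle=0\qquad(1\le k\le m),\tag{7}$$

$$v^k\ne0,\qquad e^k=\cos\phi_k\;e^{k-1}+\sin\phi_k\;\frac{v^k}{\|v^k\|}\qquad(1\le k<m).\tag{8}$$

Moreover, $\|x^k\|\le R_k$ and $\|v^k-F_\delta(x^k)\|\le\delta$ for $1\le k\le\min\{m,n-1\}$.

*Passage to the limit.* Let $\delta\to0$ along a sequence for which $m$ is constant and all these quantities converge. Keep the same notation for the limits. Then $v^k\in\partial g(x^k)$ for $1\le k\le m$, by Lemma 2.1 and the choice of $z$.

Replace $m$ by the first index at which the limiting $v^k$ is zero. For smaller indices the normalized vectors in (8) converge, so (7) and (8) hold in the limit. If $m$ is still equal to $n$, then $x^n=z$.

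*Recovery of the parameters.* If $\sin\phi_k=0$ for some $1\le k<m$, then $e^k=\pm e^{k-1}$. In that case $(x^{k+1},v^{k+1})$ already satisfies (4) on the preceding line, and we delete the index $k$.

Renumber the remaining indices. Suppose that $d^{k-1}$ is a nonzero multiple of $e^{k-1}$. Since $\sin\phi_k\ne0$, relation (8) shows that $e^k$ is a nonzero multiple of $-v^k+\beta_kd^{k-1}$ for some $\beta_k\in\mathbb R$. Relation (7) then supplies $t_k$ satisfying (4). By induction we obtain a run that stops after at most $m$ iterations. If it has exactly $n$ iterations, it ends at $z$. □

**Remark 4.1.** The bound $n$ is optimal. Let $g(x)=\frac12\langle Ax,x\rangle$, where $A$ is symmetric with $n$ distinct positive eigenvalues, and let $x^0$ have a nonzero component along each eigenvector. Any sequence satisfying (3) with $d^0=-\nabla g(x^0)$ has $x^k=p_k(A)x^0$, where $p_k$ is a polynomial of degree at most $k$ and $p_k(0)=1$. Thus $x^k=0$ requires $k\ge n$.

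## 5. Conjugate epsilon-descent algorithm for convex functions

For convex $g$, condition (4) implies that $x^{k+1}$ minimizes $g$ on $x^k+\mathbb Rd^k$. Algorithm 1 is then the usual method with exact line searches.

**Theorem 5.1.** *Let $g:\mathbb R^n\to\mathbb R$ be convex and coercive, and let $x^0\in\mathbb R^n$.*

(i) *Some run of Algorithm 1 reaches a global minimizer in at most $n$ iterations, with nonincreasing values of $g$.*

(ii) *If $g$ is also strictly convex and $C^1$, there are $\beta_1,\dots,\beta_{n-1}\in\mathbb R$ such that (3), with $d^0=-\nabla g(x^0)$ and*

$$t_k=\operatorname*{arg\,min}_{t>0}\,g(x^k+td^k),$$

*reaches the minimizer in at most $n$ iterations.*

*Proof.* Part (i) follows from Proposition 3.1(i) and Theorem 4.1. In (ii), the minimizer on each line is unique, so the $\beta_k$ determine the run. Before termination, (4) gives $\langle\nabla g(x^k),d^k\rangle=-\|\nabla g(x^k)\|^2<0$. Hence $t_k>0$. □

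For a quadratic whose Hessian is the identity plus an operator of rank $m$, the classical method needs at most $m+1$ iterations. This also has a nonlinear form.

**Corollary 5.1.** *Let $H$ be a real Hilbert space, $A:H\to\mathbb R^m$ bounded and linear, and $h:\mathbb R^m\to\mathbb R$ convex. For $g(x)=\frac12\|x\|^2+h(Ax)$ and any $x^0\in H$, some run of Algorithm 1 in $H$ reaches the minimizer in at most $m+1$ iterations.*

*Proof.* The space $E=\mathbb Rx^0+A^*(\mathbb R^m)$ has dimension at most $m+1$. For $x\in E$, the set $\partial g(x)=x+A^*\partial h(Ax)$ lies in $E$, so it equals the subdifferential of $g|_E$. Apply Theorem 5.1(i) to the coercive convex function $g|_E$. □

## 6. Conjugate epsilon-descent algorithm for semi-algebraic and analytic functions

We now let $g$ be $C^1$ and drop the line search. This permits a condition under which the gradient may even point somewhat inwards.

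> **Algorithm 2.** Conjugate gradient method with free step sizes.
>
> **Step 0:** Take $x^0$. If $\nabla g(x^0)=0$, stop. Otherwise set $d^0=-\nabla g(x^0)$ and $k=0$.
>
> **Step 1:** Choose $t_k\in\mathbb R$ and set $x^{k+1}=x^k+t_kd^k$.
>
> **Step 2:** If $\nabla g(x^{k+1})=0$, stop. Otherwise choose $\beta_{k+1}\in\mathbb R$ with $d^{k+1}=-\nabla g(x^{k+1})+\beta_{k+1}d^k\neq0$, increase $k$ by one and go to Step 1.

The next proof builds an odd map one hemisphere at a time. This is a standard device in applications of the Borsuk–Ulam theorem [18].

**Theorem 6.1.** *Let $r>0$, $\|x^0-o\|\le r$ and $B=B(o,5^nr)$. Suppose that $g$ is $C^1$ near $B$ and*

$$\langle\nabla g(y),y-o\rangle\ge-\tfrac12\|\nabla g(y)\|\,\|y-o\|\qquad\text{for }r\le\|y-o\|\le5^nr.\tag{9}$$

*Then some run of Algorithm 2 stays in $B$ and stops after at most $n$ iterations.*

*Proof.* Take $o=0$ and assume $\nabla g(x^0)\ne0$. Let $\mathcal L_j$ be the set of lines $x^k+\mathbb Rd^k$, $k\le j$, arising from runs with $x^0,\dots,x^k\in B$. Let $\mathcal R_j$ be the intersection of their union with $B$. Every point of $\mathcal R_j$ can be reached in at most $j+1$ iterations.

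Suppose that $\mathcal R_{n-1}$ contains no critical point, and put $u=\nabla g/\|\nabla g\|$ on this set. For $j=0,\dots,n$ we construct continuous maps $D:S^j\to S^{n-1}$ and $X:S^j\to\mathbb R^n$ such that:

- $D$ is odd and $X$ is even;
- $X(s)+\mathbb RD(s)\in\mathcal L_j$ for every $s$;
- $X$ is homotopic to a constant through even maps into $\mathcal R_j\cap B(0,5^jr)$.

The case $j=n$ will contradict Theorem 2.1.

For $j=0$, take $X=x^0$ and $D(\pm1)=\pm u(x^0)$. Suppose the maps are given for some $j<n$. Let $H(s,\sigma)$, $0\le\sigma\le1$, be the homotopy, with $H(\cdot,0)=X$ and $H(\cdot,1)$ constant.

Put $r_j=5^jr$, $T=4r_j$ and $y(s)=X(s)+TD(s)$. Then

$$3r_j\le\|y(s)\|\le5r_j,\qquad\langle D(s),y(s)\rangle\ge3r_j\ge\tfrac35\|y(s)\|.$$

By (9), $u(y(s))\ne-D(s)$.

Represent the closed upper hemisphere of $S^{j+1}$ as $S^j\times[0,4]$, with the equator at $\tau=0$ and $S^j\times\{4\}$ collapsed to the pole. Define $X'$ and $D'$ there as follows.

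| Range | $X'(s,\tau)$ | $D'(s,\tau)$ |
|---|---|---|
| $0\le\tau\le1$ | $X(s)+\tau TD(s)$ | $D(s)$ |
| $1\le\tau\le2$ | $X(s)+TD(s)$ | unit vector along $(2-\tau)D(s)+(\tau-1)u(y(s))$ |
| $2\le\tau\le3$ | $X(s)+(3-\tau)TD(s)$ | $u(X'(s,\tau))$ |
| $3\le\tau\le4$ | $H(s,\tau-3)$ | $u(X'(s,\tau))$ |

These maps are continuous, constant at $\tau=4$, and equal to $X$ and $D$ on the equator. Extend $X'$ evenly and $D'$ oddly to $S^{j+1}$.

All values of $X'$ lie in $\mathcal R_j\cap B(0,5r_j)$. In the first row the line is unchanged. In the second it is obtained by Step 2 at $y(s)$. In the last two it is obtained by Step 2 with $\beta=0$ at a point of $\mathcal R_j$. Hence all the new lines belong to $\mathcal L_{j+1}$.

To contract $X'$, first decrease $T$ to $0$ in its formula. This leaves the equator fixed and ends at the map $H(s,\max\{\tau-3,0\})$. Then use $H(s,\max\{\tau-3,\sigma\})$, with $\sigma$ going from $0$ to $1$. Both homotopies are even on the equator, so they extend evenly to $S^{j+1}$. They take values in $\mathcal R_j\cap B(0,5r_j)$, and $\mathcal R_j\subset\mathcal R_{j+1}$. This completes the induction. □

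**Corollary 6.1.**

(i) *Let $g:\mathbb R^n\to\mathbb R$ be coercive, semi-algebraic and $C^1$. From every $x^0$, some run of Algorithm 2 reaches a critical point in at most $n$ iterations.*

(ii) *Let $g$ be analytic near a local minimizer $\bar x$. From every $x^0$ sufficiently near $\bar x$, some run of Algorithm 2 reaches a local minimizer of value $g(\bar x)$ in at most $n$ iterations. Its iterates stay in $B(\bar x,5^n\|x^0-\bar x\|)$.*

*Proof.* Take $o=0$ in (i) and $o=\bar x$ in (ii). Let

$$E=\{y:\ \langle\nabla g(y),y-o\rangle<-\tfrac12\|\nabla g(y)\|\,\|y-o\|\}.$$

This set is semi-algebraic in (i) and semianalytic in (ii). We claim that it is bounded in (i), and that it does not accumulate at $\bar x$ in (ii).

Otherwise apply Proposition 2.3, after the inversion $y\mapsto y/\|y\|^2$ in case (i). We obtain a curve in $E$ with a convergent expansion

$$\gamma(\sigma)-o=a\sigma^p+\cdots,\qquad a\ne0,$$

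where $p<0$ in (i) and $p>0$ in (ii). As $\sigma\downarrow0$, the radial unit vector and the unit tangent oriented away from $o$ both tend to $a/\|a\|$. By the definition of $E$, for small $\sigma$ the function $g$ strictly decreases along the curve in the direction away from $o$. This contradicts coercivity in (i) and local minimality in (ii).

Now apply Theorem 6.1, with large $r$ in (i) and with $r=\|x^0-\bar x\|>0$ in (ii). In the second case, the critical point reached has value $g(\bar x)$ by Proposition 2.3. Being near $\bar x$, it is a local minimizer. □

**Remark 6.1.** In (ii), put $r=\|x^0-\bar x\|$. The steps are $O(r)$ and $0\le g(x^k)-g(\bar x)=O(r^2)$. Hence the errors (5) satisfy $\sum\epsilon_k=O(r^2)$.

Errors of this order are necessary. For $g(x)=\|x\|^4$, sum (1) and use the Cauchy–Schwarz inequality. Any sequence that reaches $0$ within $n$ steps has

$$\sum_k\epsilon_k\ge\theta r^2/n-r^4.$$

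If all $\epsilon_k$ vanish and $0<r^2<\theta$, the sequence never reaches $0$. Indeed, $\|x^k\|\le r$, while a step from $x^k\ne0$ to $0$ would require $\theta\le\|x^k\|^2$.

## 7. The gradient method

We finally take $\beta_k=0$, so that

$$x^{k+1}=x^k-t_k\nabla g(x^k),\qquad t_k>0.\tag{10}$$

A spherical level set can replace the memory term in (3).

**Theorem 7.1.** *Let $g$ be $C^1$ near a closed ball $B\subset\mathbb R^n$. Suppose that $\nabla g$ is a positive multiple of the outward normal at each boundary point. For every $x^0\in B$, there are step sizes for which (10) stays in $B$ and reaches a critical point in at most $2n$ steps.*

*Proof.* Normalize $B=B(0,1)$. Let $\mathcal G_N$ be the set of points reachable in at most $N$ steps without leaving $B$. Suppose that $\mathcal G_{2n}$ contains no critical point.

For a noncritical $x\in B$, put $u=\nabla g(x)/\|\nabla g(x)\|$. The descent ray from $x$ leaves $B$ at

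$$P(x)=x-\Big(\langle x,u\rangle+\sqrt{\langle x,u\rangle^2+1-\|x\|^2}\Big)u.$$

The map $P$ is continuous, and $P(y)=-y$ on the unit sphere. From a point $y$ of that sphere, every other point of the diameter $[-y,y]$ is reached in one step.

We construct continuous odd maps $f_j:S^j\to S^{n-1}$, for $0\le j\le n$, such that

$$[-f_j(s),f_j(s)]\subset\mathcal G_{2j+2}\qquad(s\in S^j).\tag{11}$$

Start with $f_0(\pm1)=\pm P(x^0)$. Given $f_j$ with $j<n$, define on the upper hemisphere

$$f_{j+1}\big(\tau s,\sqrt{1-\tau^2}\big)=-P(\tau f_j(s)),\qquad0\le\tau\le1.$$

By (11), the points $\tau f_j(s)$ are not critical, so this map is well defined and continuous. It equals $f_j$ on the equator and therefore extends oddly to $S^{j+1}$.

The point $P(\tau f_j(s))$ belongs to $\mathcal G_{2j+3}$, so its diameter lies in $\mathcal G_{2j+4}$. This proves (11) for $j+1$. The map $f_n$ contradicts Theorem 2.1. □

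The theorem assumes nothing inside the ball beyond $C^1$ regularity. Its boundary condition, however, cannot be replaced by Assumption A.

**Theorem 7.2.** *For every $N\ge1$ there are a function $g:\mathbb R^3\to\mathbb R$ and a point $x^0$ with the following properties. The function is coercive, has Lipschitz gradient, satisfies Assumption A and has $0$ as its only critical point. No choice of positive step sizes makes (10) reach $0$ within $N$ steps.*

*Proof.* Write points as $(\rho e^{i\varphi},\zeta)\in\mathbb C\times\mathbb R$, with $\rho>0$ and $\varphi\in\mathbb R$. Put

$$\delta=\tfrac12e^{-6N},\qquad b=\delta e^{2\varphi},\qquad q=\frac{\zeta}{b\rho}.$$

Changing $\varphi$ by $2\pi$ changes $q$ by a factor $e^{\pm4\pi}$. Hence the triples $(\rho,\varphi,\zeta)$ with $e^{-3\pi}<q<e^\pi$ parametrize an open cone $\Omega\subset\mathbb R^3$ injectively, and $\varphi$ is a smooth function on $\Omega$.

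Set $c=e^{-2\pi}$ and

$$\Sigma=\{0\le\varphi\le3N,\ c\le q\le1\}\subset\Omega,\qquad G=\rho e^{-\varphi}-\delta\zeta e^{\varphi}.$$

The function $G$ is positively homogeneous of degree one. On $\Sigma$ we have $b\le\frac12$, so $G=\rho e^{-\varphi}(1-qb^2)>0$.

Choose a smooth positive function $p$ on $S^2$ that equals $G$ near the compact set $\Sigma\cap S^2$. Define

$$g(x)=\|x\|^2\,p(x/\|x\|)^2,\qquad g(0)=0.$$

This function is coercive. It is $C^1$ and its Hessian is bounded away from the point $0$, so its gradient is Lipschitz. Euler's identity shows that $0$ is its only critical point, and Proposition 3.1(ii) gives Assumption A.

On $\Sigma$ we have $\nabla g=2G\nabla G$, where

$$\big(\partial_\rho G,\ \rho^{-1}\partial_\varphi G,\ \partial_\zeta G\big)=e^{-\varphi}(1,-K,-b),\qquad K=1+qb^2\in[1,\tfrac54].$$

Consequently, for some $\tau>0$, a step from a point of $\Sigma$ multiplies the complex coordinate by $1-\tau+iK\tau$ and adds $\tau\rho b$ to $\zeta$.

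Write $1-\tau+iK\tau=\mu e^{i\Delta}$ with $\mu>0$. Its imaginary part is positive, and so is the sum of its real and imaginary parts. Hence we may take $0<\Delta<3\pi/4$. With the new angle $\varphi+\Delta$, the new value of $q$ is

$$q^+=e^{-2\Delta}\,\frac{q+\tau}{\mu},\qquad\text{where}\quad\frac\tau\mu=\frac{\sin\Delta}K,\quad\frac1\mu=\cos\Delta+\frac{\sin\Delta}K.$$

Since $q\le1$,

$$\frac{q+\tau}\mu\le\cos\Delta+2\sin\Delta\le1+2\Delta\le e^{2\Delta}.$$

On $[0,3\pi/4]$ we have $\sin\Delta\ge\Delta/4$ by concavity and $e^{2\Delta}\le1+47\Delta$ by convexity. Also $\cos\Delta\ge1-\Delta$ and $48c<1/5$. Since $q\ge c$,

$$\frac{q+\tau}\mu\ge c\cos\Delta+\tfrac45\sin\Delta\ge c(1-\Delta)+\tfrac15\Delta\ge c(1+47\Delta)\ge ce^{2\Delta}.$$

Thus $c\le q^+\le1$ for every positive step size.

Start at $x^0=(1,\delta)$, where $\varphi=0$ and $q=1$. Each step increases $\varphi$ by less than $3$. By induction, $x^0,\dots,x^N$ all lie in $\Sigma$, which does not contain $0$. □

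On each of these functions, Theorem 4.1 gives a run of Algorithm 1 that reaches $0$ in at most three iterations.

## 8. Conclusions

The conjugate gradient recurrence can terminate in $n$ iterations on a much larger class than the quadratics. With stationary line searches this holds under Assumption A, and in particular for all finite coercive convex functions. With free step sizes it holds for coercive semi-algebraic $C^1$ functions and near analytic local minimizers. Neither a condition number nor a Łojasiewicz exponent enters the bound.

For the question raised in [5], this shows that scalar errors can change the best attainable behavior. Near an analytic local minimizer, errors of total size $O(\|x^0-\bar x\|^2)$ permit termination in $n$ steps, whereas without errors termination may be impossible. We make no claim about the speed of an arbitrary sequence satisfying (1) and (2), or about any standard formula for $\beta_k$.

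Two questions remain open here. The first is the cost of approximating the terminating parameters. The second is whether the plain gradient method has a termination bound depending only on $n$ for coercive convex $C^1$ functions.
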